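# Compositional Construction of Finite MDPs of Polylogarithmic Size for Networks of Smooth Nondegenerate Diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ controlled diffusions coupled through their drifts along a graph of bounded degree. The noises are independent and uniformly nondegenerate, the coefficients are globally Lipschitz and Gevrey smooth, and the inputs are held between sampling instants. Each subsystem is observed through an arbitrary finite partition until some sampled state leaves a box of radius $\rho$. We construct a network of finite Markov decision processes (MDPs) on the same graph that reproduces the law of the whole input–output trace within total variation distance $\varepsilon$. It has $(\rho+\log(N/\varepsilon))^{O(1)}$ states per subsystem and output symbol, and the same bound holds for its number of transitions per sampling period. No time horizon is imposed, and no stability, small-gain, dissipativity or matching condition is needed. Every policy of the abstraction can be refined through an interface of polylogarithmic range. Two affine examples show that, in the worst case, neither the number of states nor the number of transitions can be improved beyond the power of the logarithm.

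## 1. Introduction

**Motivations.** Compositional synthesis replaces each component of a stochastic network by a finite MDP and connects these MDPs like the original components. In continuous time this meets two obstacles. First, sampling destroys the interconnection structure. Influence travels arbitrarily far within one period, so the sampled kernel is not a product of local kernels. Second, local errors accumulate over the components and over time.

Existing methods respond by imposing stability-type conditions, or by refining the grids as the network grows. We ask how large the local MDPs must be if no stability is assumed and the behavior of the *entire* network is to be reproduced with error $\varepsilon$.

**Related Literature.** Our starting point is the work of Nejati and Zamani [NZ20], which relates continuous-time networks to networks of finite MDPs through dissipativity. Their construction covers stabilizable affine subsystems whose internal inputs can be cancelled by the control. Its finite-horizon error bound contains a noise term that is summed over the subsystems and does not decrease with the grid size. Other stability-based constructions appear in [MSSM17, NSZ21] for continuous time and in [LSZ18] for discrete time.

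Without stability, the closest result is that of Soudjani, Abate and Majumdar [SAM15]. They abstract discrete-time processes whose kernels already have product form by dynamic Bayesian networks. Their error bound is the horizon times a weighted sum of the cell diameters of all coordinates. It therefore asks for a number of cells per coordinate that grows linearly with $N$, the horizon and $1/\varepsilon$. Standard Markov chain approximations of diffusions have a fixed polynomial order [KD01, DAM+25]. Kontoyiannis and Meyn [KM17] approximate a single diffusion by a finite hidden Markov model, without network structure.

**Contributions.** For networks of bounded degree with smooth Lipschitz coefficients, independent nondegenerate noises and finite sampled outputs on a box, we show that polylogarithmically many states per subsystem suffice (Theorem 3.2). To our knowledge, this is the first compositional abstraction of such networks in total variation whose local size is subpolynomial in $N/\varepsilon$. Theorem 3.4 shows that a power of the logarithm is necessary in the worst case.

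For bounded output sets and polylogarithmic $\rho$, a subsystem has only $O(\log\log(N/\varepsilon))$ bits, too few to store one number to precision $\varepsilon/N$. The accuracy has to come from cancellations, while the transition probabilities have to remain nonnegative. We achieve this in three steps.

1. The short-time kernel is written *exactly* as an average of products of signed kernels over small random blocks.
2. A block draws one term of a high-order expansion of its kernel, and each member remembers only its own factor.
3. That signed term is realized by biasing the noise of one member with a product of four-valued coins.

The expansion in step 2 is of the classical parametrix type; see [AS08]. Cluster expansions of Girsanov densities appear in [MRZ00], and subcritical percolation is used to simulate noisy dynamics in [TC21]. Absorbing one sampled term of a signed series into a positive mixture is an idea used for Gibbs states in [BLMT24]. We also use discrete Gaussian convolution [Pei10], intertwining [RP81] and local coupling from the past [HS00].

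**Recent Works.** The factored abstractions of [NMSA26] and the compositional bisimulations of [SSS+26] concern discrete-time systems. In quantum simulation, local circuits of polylogarithmic depth are known for lattice Hamiltonians [HHKL23] and lattice Lindbladians [TYM26, SWYZ26]. There each site is finite-dimensional from the outset, whereas obtaining a small finite state set is the task here.

## 2. Notations and Model Classes

### 2.1. Notations

We write $|\cdot|$ for the Euclidean norm, the size of a set and the length of a multi-index. The total variation norm of a complex measure is $\|\cdot\|$. For a kernel, $\|\cdot\|$ includes the supremum over starting points. For probability measures, $d_{TV}(\mu,\mu')=\frac12\|\mu-\mu'\|$. Products of kernels are read from left to right, and measures are identified with their densities. The imaginary unit is $\mathrm i$, and $\mathbb U=\{\pm1,\pm\mathrm i\}$.

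Throughout, $\mathsf G$ is an undirected graph on $\{1,\dots,N\}$ with degrees at most $\Delta$. Its vertices are called sites. We write $j\sim i$ for adjacency and $\mathcal N_i=\{i\}\cup\{j:j\sim i\}$.

### 2.2. Continuous-Time Stochastic Control Systems

Fix a sampling time $\tau>0$ and a box $X_\rho=[-\rho,\rho]^n$ with $\rho\ge2$.

**Definition 2.1.** A network $\Sigma=\mathcal I(\Sigma_1,\dots,\Sigma_N)$ on $\mathsf G$ consists of subsystems $\Sigma_i=(U_i,f_i,\sigma_i,Y_i,h_i,\mu_i)$ with states in $\mathbb R^n$ and dynamics
$$d\xi_i=f_i(\xi_i,\nu_i,w_i)\,dt+\sigma_i(\xi_i)\,dW_i,\qquad w_i=(\xi_j)_{j\sim i},\qquad \zeta_i(k)=h_i(\xi_i(k\tau)),$$
where:

- the Brownian motions $W_i$ and the initial states $\xi_i(0)\sim\mu_i$ are all independent;
- the input has a constant value $\nu_i(k)$ in the finite set $U_i$ during $[k\tau,(k+1)\tau)$;
- $h_i$ is a Borel map into the finite set $Y_i$, and it takes a special value $\dagger$ exactly outside $X_\rho$.

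The *trace* is the sequence $\zeta(0),\nu(0),\zeta(1),\nu(1),\dots$, cut after the first output vector that contains $\dagger$.

**Assumption 2.2.** Each $\sigma_i$ is Lipschitz. There are $B,s\ge1$ such that, with $a_i=\sigma_i\sigma_i^T$, for all $i$ and $u\in U_i$,
$$B^{-1}I\preceq a_i\preceq BI,\qquad |f_i(0,u,0)|\le B,$$
and all partial derivatives of order $r\ge1$ of the entries of $a_i$ and $f_i(\cdot,u,\cdot)$ are bounded by $B^r(r!)^s$.

We call $(n,\Delta,s,B,\tau)$ the *data*. Affine networks of bounded degree with nondegenerate noise satisfy the assumption, whether or not they are stable.

### 2.3. Networks of Finite MDPs

**Definition 2.3.** A network of finite MDPs $\widehat\Sigma=\mathcal I(\widehat\Sigma_1,\dots,\widehat\Sigma_N)$ on $\mathsf G$ consists of an integer $m\ge1$ and tuples $\widehat\Sigma_i=(\hat X_i,U_i,\hat T_i,Y_i,\hat h_i,\hat\mu_i)$ with finite state sets $\hat X_i$. The initial states are independent with laws $\hat\mu_i$. At each *tick*, all sites move simultaneously and independently, site $i$ according to
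$$\hat T_i\big(\cdot\mid\hat\xi_i,\nu_i,(\hat\xi_j)_{j\sim i}\big).$$
A sampling period consists of $m$ ticks, during which the inputs are held. We write $\hat\xi(k)$ for the state after $km$ ticks and $\hat\zeta_i(k)=\hat h_i(\hat\xi_i(k))$. The trace is defined as before.

The kernels do not depend on time and the sites share no randomness. Any clock or message must therefore be stored in $\hat X_i$.

A *policy* of $\widehat\Sigma$ selects $\nu(k)$, possibly at random, from $\hat\xi(0),\dots,\hat\xi(k)$ and the earlier inputs. An *output policy* uses only the outputs and the earlier inputs, so it can also be applied directly to $\Sigma$.

## 3. Interfaces and Closeness of Traces

**Definition 3.1.** An *interface of range $r$* produces at each time $k\tau$ states $\bar\xi_i(k)\in\hat X_i$ with $\hat h_i(\bar\xi_i(k))=\zeta_i(k)$. The state $\bar\xi_i(k)$ depends only on the sites within distance $r$ of $i$, through their states and inputs during the last period (their initial states if $k=0$) and fresh private random numbers. The *refinement* of a policy of $\widehat\Sigma$ is the controller for $\Sigma$ obtained by feeding it $\bar\xi(k)$ in place of $\hat\xi(k)$.

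An output policy is its own refinement and needs no interface. The following is our main result.

**Theorem 3.2.** *Let $\Sigma$ satisfy Assumption 2.2 and let $0<\varepsilon<1$. There is a constant $c_0$, depending only on the data, such that the following holds with*
$$K=\big(\rho+\log(N/\varepsilon)\big)^{c_0}.$$
*There is a network of finite MDPs $\widehat\Sigma$ on $\mathsf G$ with*
$$|\hat X_i|\le K|Y_i|,\qquad m\le K,$$
*and an interface of range at most $K$, such that for every policy of $\widehat\Sigma$ and its refinement*
$$d_{TV}\big(\mathrm{Law}(\text{trace of }\Sigma),\ \mathrm{Law}(\text{trace of }\widehat\Sigma)\big)\le\varepsilon .$$
*Each $\widehat\Sigma_i$ is determined by $\Sigma_i$, the wiring of its own links, the data and $(\rho,N,\varepsilon)$.*

**Remark 3.3.** One abstraction serves all measurable properties of the trace, including temporal logic formulae that involve every subsystem. The output regions need no regularity and are neither enlarged nor shrunk. If a policy is optimal for $\widehat\Sigma$, its refinement is at most $2\varepsilon$ worse on $\Sigma$ than any output policy.

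Nondegenerate noise eventually leaves every box, so the trace is almost surely finite. Since $K$ is polynomial in $\rho$, one can afford boxes that grow with $N$ and with the time span of interest; see Section 6.

The next theorem shows that a size independent of $N$ is impossible in general, even for stable affine subsystems. It also shows that several ticks per period are needed.

**Theorem 3.4.** *Let $n=\tau=1$, $|U_i|=1$, $\varepsilon\le1/8$ and $\rho=\log(N/\varepsilon)$, and let $h_i$ be the sign on $X_\rho$. Suppose a network of finite MDPs on the same graph reproduces the law of the trace within $\varepsilon$. There is an absolute constant $c>0$ such that:*

*(a) For the graph without edges, $d\xi_i=-\xi_i\,dt+\sqrt2\,dW_i$ and standard Gaussian $\mu_i$, one has $\max_i|\hat X_i|\ge c\sqrt{\log(N/\varepsilon)}$ whenever $N/\varepsilon$ is large enough.*

*(b) For the ring, $d\xi_i=(\xi_{i-1}+\xi_{i+1}-3\xi_i)\,dt+dW_i$ and $\xi(0)=0$, one has $m\ge c\log(1/\varepsilon)/\log\log(1/\varepsilon)$ whenever $\varepsilon$ is small enough and $N\ge\log(1/\varepsilon)$.*

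Thus, for the networks in (a), the least number of bits per subsystem has exact order $\log\log(N/\varepsilon)$.

The next two sections give the construction. All proofs are in the Appendix.

## 4. Compositional Time Discretization of Interconnected Systems

We may assume $s,\Delta\ge2$. The positive constants $C,c,\kappa$ depend only on the data, and $C,c$ may change from line to line. Let $Q\ge\max\{\rho,\log N\}$ be an integer, and put
$$R=Q^2,\qquad \tau_0=\tau Q^{-\lambda},\qquad p=\frac1{4e\Delta^2}.$$
Finitely many expressions $Q^C\sqrt{\tau_0}$ will occur, with $C$ independent of $\lambda$. We fix the integer $\lambda$, depending only on the data, so that each of them is at most $Q^{-3}$. We then assume that $Q$ is large in terms of the data.

A quantity is *negligible* if it is at most $e^{-cQ^2}$. It remains negligible after multiplication by $N$ or by a fixed power of $Q$. The input vector is suppressed, and all bounds are uniform in it.

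### 4.1. Periodic Coefficients

Let $\chi:\mathbb R\to[0,1]$ be a function of Gevrey class $s$ that equals $1$ on $[-1,1]$ and $0$ outside $[-2,2]$. For a vector $x$, let $\chi_Q(x)$ be the product of $\chi(\cdot/Q^2)$ over its coordinates. Replace $f_i$ and $a_i$ by
$$\chi_Q(x_{\mathcal N_i})f_i\qquad\text{and}\qquad \chi_Q(x_i)a_i+(1-\chi_Q(x_i))I,$$
and extend them periodically from $[-\pi Q^2,\pi Q^2)$ in every coordinate. In the rest of Sections 4 and 5 and in the corresponding proofs, $f_i,a_i$ denote these periodic coefficients unless stated otherwise. The kernel of the periodic network on $\mathbb R^{nN}$ is $P_t$.

**Lemma 4.1.** *(i) Let $g$ be a product of at most three factors, each a derivative of order $0$, $1$ or $2$ of an entry of $f_i$ or $a_i$. Its Fourier coefficients satisfy*
$$\sum_\eta|\hat g(\eta)|\,e^{2\kappa|\eta|^{1/s}}\le Q^C.$$
*(ii) Started from a common point of $X_\rho^N$, the original and periodic networks can be coupled so that, outside an event of negligible probability, they agree and stay in $[-Q^2,Q^2]^{nN}$ during $[0,\tau]$.*

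### 4.2. An Exact Decomposition into Blocks

Let $S$ contain each site independently with probability $p$. Keep the edges of $\mathsf G$ that have an end in $S$, and call the connected components *blocks*. A block $V$ is *small* if $|V|\le R$ and *large* otherwise. Put $S_V=S\cap V$, and let $S^*$ be the union of the sets $S_V$ over the large blocks.

If $i\in S_V$, then $\mathcal N_i\subseteq V$. Hence, for $A\subseteq S_V$, we can run the sites of $V$ on their own, with the drifts outside $A$ set to zero. Call the resulting kernel $P^A_t$, and define the signed kernel
$$K_V=\sum_{A\subseteq S_V}\pi(A)P^A_{\tau_0},\qquad \pi(A)=p^{-|A|}(1-1/p)^{|S_V|-|A|}.\tag{4.1}$$

**Theorem 4.2.** *For every $x$,*
$$P_{\tau_0}(x,\cdot)=\mathbb E_S\bigotimes_VK_V(x_V,\cdot).$$
*Moreover, $\|K_V\|\le2^{|S_V|}$ for every block, and $\mathbb E[2^{|S^*|};S^*\ne\emptyset]$ is negligible.*

### 4.3. Expansion of a Block Kernel

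Let $G^j_t(x_j,\cdot)$ be the Gaussian density with mean $x_j$ and covariance $ta_j(x_j)$, and let $G_t=\prod_{j\in V}G^j_t$. On functions $v(t,x,\theta)$ that are polynomial in $t$ and $\theta=(\theta_j)_{j\in V}$, define
$$D_j=\nabla_{x_j}+\theta_j+\tfrac t2\nabla_{x_j}\big(\theta_j^Ta_j(x_j)\theta_j\big),$$
where the last two terms act by multiplication. Put
$$\mathcal G_j=\tfrac12\sum_{b,b'}a_j^{bb'}D_{jb}D_{jb'}-\tfrac12\theta_j^Ta_j\theta_j,\qquad \mathcal F_j=f_j^TD_j .$$

Multiply out, expand the coefficient functions in Fourier series, and split each Fourier coefficient into its real and imaginary parts. Then $\mathcal G_j$ and $\mathcal F_j$ become sums of operators
$$\mathfrak m=c_{\mathfrak m}\,e^{\mathrm i\eta_{\mathfrak m}\cdot x}\,t^{l_{\mathfrak m}}\,\theta^{\alpha_{\mathfrak m}}\,\nabla_x^{\beta_{\mathfrak m}},\qquad c_{\mathfrak m}\in\mathbb R\cup\mathrm i\mathbb R .$$
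We call these the *diffusion moves* and the *drift moves*, respectively, with *owner* $j$. The *support* $\operatorname{supp}\mathfrak m$ is $\{j\}$ for a diffusion move and $\mathcal N_j$ for a drift move. The frequency $\eta_{\mathfrak m}$ involves only coordinates of the support, and $\alpha_{\mathfrak m},\beta_{\mathfrak m}$ only those of the owner.

The term $\frac12\theta_j^Ta_j\theta_j$ cancels in $\mathcal G_j$, so the possible triples $(l_{\mathfrak m},|\alpha_{\mathfrak m}|,|\beta_{\mathfrak m}|)$ are
$$(0,0,1),\ (0,0,2),\ (0,1,0),\ (0,1,1),\ (1,2,0),\ (1,2,1),\ (1,3,0),\ (2,4,0).$$
This list and Lemma 4.1(i) give
$$(\alpha_{\mathfrak m},\beta_{\mathfrak m})\ne0,\qquad 2(l_{\mathfrak m}+1)-|\alpha_{\mathfrak m}|\ge1,\qquad \sum_{\mathfrak m\text{ owned by }j}|c_{\mathfrak m}|\,e^{2\kappa|\eta_{\mathfrak m}|^{1/s}}\le Q^C.\tag{4.2}$$

The *admissible* moves of $V$ are the diffusion moves of its sites and the drift moves of the sites in $S_V$. A move is *slow* if $|\eta_{\mathfrak m}|\le R^s$. A *word* is a sequence $\mathfrak w=(\mathfrak m_1,\dots,\mathfrak m_r)$ of admissible moves. Its running totals are
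$$l^{(k)}=\sum_{q\le k}(l_{\mathfrak m_q}+1),\qquad \alpha^{(k)}=\sum_{q\le k}\alpha_{\mathfrak m_q},\qquad \eta^{(k)}=\sum_{q\le k}\eta_{\mathfrak m_q},$$
and $l,\alpha,\eta$ denote their final values. Let $\varrho_k=1/p$ if $\mathfrak m_k$ is the first drift move of its owner in the word, and $\varrho_k=1$ otherwise. With $0^0=1$, put
$$\gamma_k=\frac{\varrho_k\,c_{\mathfrak m_k}\,(\mathrm i\eta^{(k-1)})^{\beta_{\mathfrak m_k}}}{l^{(k)}},\qquad T_{\mathfrak w}(x,y)=\gamma_1\cdots\gamma_r\,\tau_0^{\,l}\,e^{\mathrm i\eta\cdot x}\,(-\nabla_y)^\alpha G_{\tau_0}(x,y).\tag{4.3}$$

**Lemma 4.3.** *For every small block, $\|K_V-G_{\tau_0}-\operatorname{Re}\sum_{\mathfrak w}T_{\mathfrak w}\|$ is negligible, where the sum runs over the words of slow moves of lengths $1,\dots,R$.*

**Remark 4.4.** To compute $\gamma_k$, the owner of $\mathfrak m_k$ needs only $l^{(k-1)}$, its own coordinates of $\eta^{(k-1)}$, and one bit for $\varrho_k$. The word itself never has to be stored.

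## 5. Construction of the Finite MDPs

### 5.1. Discretization of One Site

Choose $\delta\in[\frac12,1]\cdot\sqrt{\tau_0}/R$ such that $2\pi Q^2/\delta$ is an integer, and put $\Theta=Q^3/\sqrt{\tau_0}$. For $z\in\delta\mathbb Z^n$, let $J(z,\cdot)$ be the Gaussian law with mean $z$ and covariance $\frac{\tau_0}{2B}I$. We also write $J$ for products of this kernel over sites.

Given a site $j$ and $x\in\mathbb R^n$, let $\phi$ be the Gaussian density with mean $x$ and covariance $\tau_0(a_j(x)-\frac1{2B}I)$. Let $g_j(x,\cdot)$ be the probability distribution proportional to $\phi$ on the *window* $\{z\in\delta\mathbb Z^n:|z-x|\le R\sqrt{\tau_0}\}$. Put
$$H_{j,\alpha}(x,z)=\Theta^{-|\alpha|}\,\frac{(-\nabla)^\alpha\phi(z)}{\phi(z)} .$$

**Lemma 5.1.** *If $|\alpha|\le4R$, then $|H_{j,\alpha}|\le1$ on the window, and*
$$\Big\|\sum_zg_j(x,z)H_{j,\alpha}(x,z)J(z,\cdot)-\Theta^{-|\alpha|}(-\nabla_y)^\alpha G^j_{\tau_0}(x,\cdot)\Big\|$$
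*is negligible. In particular, $|\sum_zg_j(x,z)H_{j,\alpha}(x,z)|$ is negligible if $\alpha\neq0$.*

### 5.2. Removing the Signs

The following algorithm maps $x_V$ to a random grid point $z_V$ for a small block with sites numbered $1,\dots,|V|$. Site $j$ stores its parts $\alpha_j,\eta_j$ of the running totals, the number $b_j$ of selected moves whose support contains $j$, and whether it has made a drift move. The block also keeps the total $l$ and the phase $\omega\in\mathbb U$ of the product of the $\gamma_k$.

**Algorithm 1.**

1. Draw $r\in\{1,\dots,R\}$ with probability $2^{-r}$. With the remaining probability, go to step 5.
2. For $k=1,\dots,r$, draw a uniform number in $\{1,\dots,R\}$. If no site has this number, go to step 5. Otherwise that site selects each of its slow admissible moves $\mathfrak m$ as $\mathfrak m_k$ with probability
$$2R\cdot2^{|\operatorname{supp}\mathfrak m|}\,|\gamma_k|\,\tau_0^{\,l_{\mathfrak m}+1}\,\Theta^{|\alpha_{\mathfrak m}|},\tag{5.1}$$
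and the stored quantities are updated. With the remaining probability, go to step 5.
3. Call the owner $o$ of $\mathfrak m_1$ the *root*, and write
$$F_j=2^{-b_j}e^{\mathrm i\eta_j\cdot x_j}H_{j,\alpha_j}(x_j,z_j).$$
Each site $j\ne o$ draws $z_j\sim g_j(x_j,\cdot)$, together with a coin in $\mathbb U$ whose mean given $z_j$ is $F_j$.
4. Let $\varpi$ be the product of $\omega$ and all the coins. The root draws $z_o$ with probability proportional to $g_o(x_o,z_o)\big(1+\operatorname{Re}(\varpi F_o)\big)$. Stop.
5. Each site draws $z_j\sim g_j(x_j,\cdot)$. Stop.

The algorithm is well defined. We have $|\eta^{(k-1)}|\le R^{s+1}$ and $\tau_0^{l_{\mathfrak m}+1}\Theta^{|\alpha_{\mathfrak m}|}\le Q^{12}\sqrt{\tau_0}$. By (4.2), the numbers (5.1) therefore sum to at most $Q^C\sqrt{\tau_0}\le Q^{-3}$. Also, either $b_j=0$ and $F_j=1$, or $|F_j|\le\frac12$. In both cases $F_j$ lies in the convex hull of $\mathbb U$.

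Let $E_V(x_V,\cdot)$ be the law of the output. For a large block, put $E_V=\prod_{j\in V}g_j$. Define the Markov kernel $E=\mathbb E_S\bigotimes_VE_V$.

**Theorem 5.2.** *The norm $\|P_{\tau_0}-EJ\|$ is negligible. Moreover, for every block,*
$$(1-Q^{-3})\prod_{j\in V}g_j\le E_V\le(1+Q^{-3})\prod_{j\in V}g_j.\tag{5.2}$$

### 5.3. The Abstraction and Its Interface

All these kernels commute with shifts by periods. From now on we reduce states and grid points modulo $2\pi Q^2$ and identify the resulting torus with $[-\pi Q^2,\pi Q^2)^n$. This does not increase total variation distances, and it leaves $Q^{O(1)}$ grid points per site.

**Lemma 5.3.** *There is a protocol with $m_0=Q^{O(1)}$ ticks and $Q^{O(1)}$ states per site with the following properties. Sites move as in Definition 2.3, except that in at most one tick the transition of site $i$ also depends on $x_i$. At the end each site holds a grid point $z_i$. If $E'(x,\cdot)$ is the law of $z$, then $\|E'-E\|$ is negligible.*

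Let $\widetilde\Sigma$ be the discrete-time system that starts from $x\sim\bigotimes_i\mu_i$ and repeats the step
$$z\sim E'(x,\cdot),\qquad x\sim J(z,\cdot),\qquad y_i=h_i(x_i),\tag{5.3}$$
$Q^\lambda$ times per sampling period. We obtain $\widehat\Sigma$ by integrating out $x$.

**Definition 5.4.** A state of $\widehat\Sigma_i$ consists of a protocol state and a pair $(z_i,y_i)$, where $z_i$ is a grid point or a symbol $*$, and $y_i\in Y_i$ is the output. Put $J(*,\cdot)=\mu_i$. Initially $z_i=*$ and $y_i\sim\mu_i\circ h_i^{-1}$.

The site follows the protocol. A transition that depends on $x_i$ is averaged over $J(z_i,\cdot)$ conditioned on $h_i(x_i)=y_i$, with an arbitrary choice if this event is null. In the last tick of the protocol, the site stores the new $z_i$, draws $y_i\sim J(z_i,\cdot)\circ h_i^{-1}$, and resets its protocol state. Finally, $m=Q^\lambda m_0$.

For the interface, define the probability distribution
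$$\Pi(z\mid x',x'')\propto E(x',z)\,J(z,x'').$$

**Lemma 5.5.** *Up to a negligible error in total variation, one can sample $z\sim\Pi(\cdot\mid x',x'')$ so that $z_i$ depends only on $x'_j,x''_j$, the inputs and the private random numbers of the sites $j$ within distance $R(R+2)$ of $i$.*

At time $0$ the interface returns $(*,\zeta_i(0))$. At time $k\tau>0$ it applies Lemma 5.5 to $x'=\xi(k\tau-\tau_0)$ and $x''=\xi(k\tau)$, and returns $(z_i,\zeta_i(k))$. In both cases the protocol state is the reset one.

## 6. Case Study

Consider the ring of heated rooms in [NZ20], now with an arbitrary number $N$ of rooms:
$$dT_i=\big(0.05(T_{i-1}+T_{i+1}-2T_i)-0.005(T_i+1)+0.01\nu_i(50-T_i)\big)dt+0.5\,dW_i .$$
Let $U_i\subset[0,1]$ be finite, let $T_i(0)\in[20,21]$, and let the output record whether $T_i\in[20,21]$. Assumption 2.2 holds with data independent of $N$.

Let $dO_i=-O_i\,dt+0.5\,dW_i$ with $O_i(0)=0$. The differences $v_i=T_i-O_i$ satisfy
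$$\dot v_i=0.05(v_{i-1}+v_{i+1}-2v_i)-(0.005+0.01\nu_i)v_i+r_i,\qquad |r_i|\le C\big(1+\max_j|O_j|\big).$$
By the maximum principle, under any controller,
$$\max_i|T_i(t)|\le C\Big(1+\sup_{t'\le t}\max_j|O_j(t')|\Big).$$
A Gaussian tail bound on each period shows that, for large $\rho$, the trace is cut within $T_d$ periods with probability at most $CNT_de^{-c\rho^2}$. This is at most $\varepsilon$ for $\rho=C\sqrt{2+\log(NT_d/\varepsilon)}$.

Theorem 3.2 now gives a ring of finite MDPs with $(2+\log(NT_d/\varepsilon))^{O(1)}$ states per room. Under every policy, it reproduces the joint law of the comfort pattern of all rooms over $T_d$ periods within $2\varepsilon$. The refined heater inputs stay in $U_i$ and are constant between samples.

## 7. Discussion

For smooth networks of bounded degree with nondegenerate noise, finite abstractions of polylogarithmic local size reproduce the whole sampled behavior on a box, without any compositionality condition. When the input and output sets have bounded size, the transition tables have $N(\rho+\log(N/\varepsilon))^{O(1)}$ entries in total.

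The exponent $c_0$ is large, depends on the coupling bound $B$, and has not been optimized. We count table entries, not the cost of evaluating the local integrals that define them or of optimizing over the product MDP. We do not claim near-optimality among controllers that observe the exact state. Degenerate noise and graphs of unbounded degree, which the storage functions of [NZ20] allow, are not covered.

## References

[AS08] Y. Aït-Sahalia. Closed-form likelihood expansions for multivariate diffusions. *Ann. Statist.* 36, 2008.

[BLMT24] A. Bakshi, A. Liu, A. Moitra, E. Tang. High-temperature Gibbs states are unentangled and efficiently preparable. *FOCS*, 2024.

[DAM+25] S. Duffield, M. Aifer, D. Melanson, Z. Belateche, P. J. Coles. Lattice random walk discretisations of stochastic differential equations. arXiv:2508.20883.

[HHKL23] J. Haah, M. B. Hastings, R. Kothari, G. H. Low. Quantum algorithm for simulating real time evolution of lattice Hamiltonians. *SIAM J. Comput.* 52, 2023.

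[HS00] O. Häggström, J. E. Steif. Propp–Wilson algorithms and finitary codings for high noise Markov random fields. *Combin. Probab. Comput.* 9, 2000.

[KD01] H. J. Kushner, P. Dupuis. *Numerical Methods for Stochastic Control Problems in Continuous Time*. Springer, 2001.

[KM17] I. Kontoyiannis, S. P. Meyn. Approximating a diffusion by a finite-state hidden Markov model. *Stochastic Process. Appl.* 127, 2017. arXiv:0906.0259.

[LSZ18] A. Lavaei, S. Soudjani, M. Zamani. From dissipativity theory to compositional construction of finite Markov decision processes. *HSCC*, 2018. arXiv:1712.07793.

[MRZ00] R. A. Minlos, S. Roelly, H. Zessin. Gibbs states on space-time. *Potential Anal.* 13, 2000.

[MSSM17] K. Mallik, S. Soudjani, A.-K. Schmuck, R. Majumdar. Compositional construction of finite state abstractions for stochastic control systems. *CDC*, 2017. arXiv:1709.09546.

[NMSA26] M. Nazeri, F. B. Mathiesen, S. Soudjani, A. Abate. Data-driven factored abstractions of stochastic systems. arXiv:2611.24663.

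[NSZ21] A. Nejati, S. Soudjani, M. Zamani. Compositional abstraction-based synthesis for continuous-time stochastic hybrid systems. *Eur. J. Control* 57, 2021.

[NZ20] A. Nejati, M. Zamani. Compositional construction of finite MDPs for continuous-time stochastic systems: a dissipativity approach. arXiv:2005.01970.

[Pei10] C. Peikert. An efficient and parallel Gaussian sampler for lattices. *CRYPTO*, 2010.

[RP81] L. C. G. Rogers, J. W. Pitman. Markov functions. *Ann. Probab.* 9, 1981.

[SAM15] S. Soudjani, A. Abate, R. Majumdar. Dynamic Bayesian networks as formal abstractions of structured stochastic processes. *CONCUR*, 2015. arXiv:1507.00509.

[SSS+26] S. Saharsh, B. A. Sadek, A. Swikir, P. Jagtap, A. Saoud. Compositional approximately bisimilar abstractions of stochastic interconnected systems. arXiv:2610.34895.

[SWYZ26] Z. Shen, Y. Wu, X. Yuan, Y. Zhang. Shallow quantum circuits for geometrically local Lindblad dynamics. arXiv:2610.05362.

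[TC21] R. Trivedi, J. I. Cirac. Simulability transitions in continuous-time dynamics of local open quantum systems. arXiv:2110.10638.

[TYM26] R. Trivedi, X. Yu, D. Malz. Near-optimal quantum simulation of lattice Lindbladian dynamics. arXiv:2609.36203.

## 8. Appendix

**Proof (Lemma 4.1).** (i) The original drift satisfies $|f_i|\le C(1+\max_{j\in\mathcal N_i}|x_j|)$. By the Leibniz rule, the derivatives of $g$ of order $r\ge0$ are at most $Q^CC^r(r!)^s$. Integrating by parts $r=\lfloor c|\eta|^{1/s}\rfloor$ times gives $|\hat g(\eta)|\le Q^Ce^{-3\kappa|\eta|^{1/s}}$ for a suitable $\kappa$. The frequencies lie in $Q^{-2}\mathbb Z^d$ with $d\le n(\Delta+1)$, so summation gives the claim.

(ii) For the original network, put $M_i(t)=\int_0^t\sigma_i\,dW_i$. Gronwall's inequality gives
$$\max_i\sup_{t\le\tau}|\xi_i(t)|\le C\Big(Q+\max_i\sup_{t\le\tau}|M_i(t)|\Big).$$
Each coordinate of $M_i$ has quadratic variation at most $B\tau$. Hence the network reaches the boundary of $[-Q^2,Q^2]^{nN}$ with probability at most $2nNe^{-cQ^4}$. The two generators agree on this cube, so the laws of the stopped processes agree. ∎

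**Proof (Theorem 4.2).** Under $\mathbb P^0$, let the sites be the independent driftless diffusions $d\xi_i=a_i(\xi_i)^{1/2}dW_i$ started from $x$. Put
$$Z_i=\exp\Big(\int_0^{\tau_0}(a_i^{-1/2}f_i)^TdW_i-\frac12\int_0^{\tau_0}|a_i^{-1/2}f_i|^2dt\Big),\qquad Z_i'=1+\frac{Z_i-1}p .$$
Both depend only on the Brownian motions of $\mathcal N_i$. By Girsanov's theorem, the density $\prod_{i\in A}Z_i$ switches on exactly the drifts in $A$. Expanding the product of the factors $Z_i'=Z_i/p+(1-1/p)$ shows that
$$K_V\varphi(x_V)=\mathbb E^0\Big[\varphi(\xi_V(\tau_0))\prod_{i\in S_V}Z_i'\Big].$$
Since $1-p+pZ_i'=Z_i$, we have $\mathbb E_S\prod_{i\in S}Z_i'=\prod_{i=1}^NZ_i$. Given $S$, different blocks are independent under $\mathbb P^0$. This proves the decomposition.

Let $\mathsf G^2$ join sites at distance at most two. Its degrees are at most $\Delta^2$, so it has a proper coloring with $q=\Delta^2+1$ colors. The variables $Z_i'$ of one color are independent. Since $|f_i|\le Q^C$, the Burkholder–Davis–Gundy inequality gives $\|Z_i-1\|_{L^q}\le Q^C\sqrt{\tau_0}\le p$. Hölder's inequality over the colors then yields
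$$\|K_V\|\le\sup_x\prod_{i\in S_V}\|Z_i'\|_{L^q}\le2^{|S_V|}.$$

Let $\mathcal S$ be the family of connected subsets of $\mathsf G^2$ with more than $R/(\Delta+1)$ elements. For a large block, $S_V\in\mathcal S$. Summing over all nonempty collections of pairwise disjoint members of $\mathcal S$, we obtain
$$\mathbb E[2^{|S^*|};S^*\neq\emptyset]\le\exp\Big(\sum_{A\in\mathcal S}(2p)^{|A|}\Big)-1 .$$
At most $(e\Delta^2)^r$ connected sets of size $r$ contain a given site. So the sum is at most $N\sum_{r>R/(\Delta+1)}2^{-r}$, which is negligible. ∎

**Proof (Lemma 4.3).** We first bound the words of a given length $r\le R+1$. With $y=\sum_k|\eta_{\mathfrak m_k}|$,
$$\prod_k\big|(\mathrm i\eta^{(k-1)})^{\beta_{\mathfrak m_k}}\big|\le(1+y)^{2r}\le(Cr)^{2sr}e^{\kappa y^{1/s}},\qquad y^{1/s}\le\sum_k|\eta_{\mathfrak m_k}|^{1/s}.$$
Since $|V|\le R$, (4.2) gives
$$\sum_{\mathfrak w\text{ of length }r}|\gamma_1\cdots\gamma_r|\exp\Big(\kappa\sum_k|\eta_{\mathfrak m_k}|^{1/s}\Big)\le Q^{Cr}.\tag{8.1}$$

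The density $G_t(x,\cdot)$ is the convolution of a probability measure with the centered Gaussian of covariance $tI/B$. The Hermite polynomial of index $\alpha$ has Gaussian $L^2$ norm $\sqrt{\alpha!}$. Hence
$$\|\nabla_y^\alpha G_t\|\le(B|\alpha|/t)^{|\alpha|/2}.\tag{8.2}$$
A word of length $r$ has $|\alpha|\le4r$, $l\le3r$ and $2l-|\alpha|\ge r$. For $t\le1$, therefore,
$$t^l\|\nabla_y^\alpha G_t\|\le Q^{Cr}t^{r/2}.\tag{8.3}$$

Now fix $A\subseteq S_V$, and let $L^A$ be the generator of $P^A_t$, acting on $x$. For $v$ polynomial in $(t,\theta)$, put $\operatorname{Op}(v)=v(t,x,-\nabla_y)G_t(x,y)$. Its Laplace transform in $y$ is $ve^\Phi$, where
$$\Phi=\theta\cdot x+\frac t2\sum_j\theta_j^Ta_j(x_j)\theta_j.$$
Since $e^{-\Phi}\nabla_{x_j}e^{\Phi}=D_j$ as operators, comparison of Laplace transforms gives
$$(L^A-\partial_t)\operatorname{Op}(v)=\operatorname{Op}\big((\mathcal A-\partial_t)v\big),\qquad \mathcal A=\sum_{j\in V}\mathcal G_j+\sum_{j\in A}\mathcal F_j .$$

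Define $v_0=1$, $v_r=\int_0^t\mathcal Av_{r-1}\,dt'$ and $v^A=\sum_{r=0}^Rv_r$. Then $(\mathcal A-\partial_t)v^A=\partial_tv_{R+1}$. By induction, for $1\le r\le R+1$,
$$v_r=\sum_{\mathfrak w}\frac{\gamma_1\cdots\gamma_r}{\varrho_1\cdots\varrho_r}\,t^l\,\theta^\alpha e^{\mathrm i\eta\cdot x},$$
where the sum is over the words of length $r$ whose drift moves have owners in $A$. By (8.1), these series and their $x$-derivatives converge absolutely. By (8.1) and (8.3),
$$\|\operatorname{Op}(\partial_tv_{R+1})\|\le Q^{C(R+1)}t^{(R-1)/2}.$$

For $\varphi\in C_c^\infty$, let $\psi(t,x)=\int\operatorname{Op}(v^A)\varphi\,dy$. Moving the $y$-derivatives onto $\varphi$ shows that $\psi$ is $C^{1,2}$ with bounded derivatives and that $\psi(0,\cdot)=\varphi$. Dynkin's formula gives
$$P^A_{\tau_0}\varphi-\psi(\tau_0,\cdot)=\int_0^{\tau_0}P^A_{\tau_0-t}(L^A-\partial_t)\psi(t,\cdot)\,dt .$$
Taking the supremum over $|\varphi|\le1$, we obtain
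$$\big\|P^A_{\tau_0}-\operatorname{Op}(v^A)|_{t=\tau_0}\big\|\le(Q^C\sqrt{\tau_0})^{R+1}.$$

Insert this into (4.1). Since $\sum_A|\pi(A)|\le(2/p)^R$, the total error is negligible. A word whose drift moves have the set of owners $A_0$ receives the weight
$$\sum_{A\supseteq A_0}\pi(A)=p^{-|A_0|}=\varrho_1\cdots\varrho_r,$$
and so contributes $T_{\mathfrak w}$. The term $v_0$ contributes $G_{\tau_0}$.

By (8.1) and (8.3), the words containing a move that is not slow have total norm at most $e^{-\kappa R}\sum_{r\ge1}(Q^C\sqrt{\tau_0})^r$, which is negligible. Finally, $K_V$ is real, so we may take real parts. ∎

**Proof (Lemma 5.1).** Measure lengths in units of $\sqrt{\tau_0}$. Then $\delta\le1/R$, $\Theta=Q^3$, the window has radius $R$, and the covariances of $\phi$ and $J$ lie between $I/(2B)$ and $BI$. For real $z$ and $w\in\mathbb C^n$,
$$|\phi(z+w)|\le\phi(z)\exp\big(C|w|(|z-x|+|w|)\big).\tag{8.4}$$
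For $\alpha\ne0$ and $z$ in the window, Cauchy's estimate on the polydisc of radius $|\alpha|/R\le4$ gives $|\nabla^\alpha\phi(z)|\le(CR)^{|\alpha|}\phi(z)$. Since $CR\le\Theta$, the first claim follows.

Put $\psi=\Theta^{-|\alpha|}(-\nabla)^\alpha\phi$. We have $\alpha!\le(4R)^{|\alpha|}\le\Theta^{|\alpha|}$. Cauchy's estimate with radius one and (8.4) give, for real $v$ with $|v|\le1$,
$$|\psi(z+\mathrm iv)|\le Ce^{-c|z-x|^2}.$$
Likewise, $|J(z+\mathrm iv,y)|\le Ce^{-c|y-z|^2}$. By Poisson summation,
$$\delta^n\sum_{z\in\delta\mathbb Z^n}\psi(z)J(z,y)=\sum_{k\in\mathbb Z^n}\int\psi(z)J(z,y)e^{-2\pi\mathrm ik\cdot z/\delta}\,dz .$$
The term $k=0$ equals $\Theta^{-|\alpha|}(-\nabla_y)^\alpha G^j_{\tau_0}(x,y)$. For $k\neq0$, shifting the contour by $-\mathrm ik/|k|$ bounds the $L^1(dy)$ norm of the term by $Ce^{-2\pi|k|R}$. The grid points outside the window contribute at most $Ce^{-cR^2}$ to the norm of the left side.

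This proves the second claim with $\delta^n\phi$ in place of $g_j$ on the window. The case $\alpha=0$ shows that the mass of $\delta^n\phi$ on the window differs negligibly from one, so normalization is harmless. The last claim follows by integrating in $y$. ∎

**Proof (Theorem 5.2).** Let $V$ be small. By (5.1), the algorithm reaches step 3 with the word $\mathfrak w$ with probability
$$q(\mathfrak w)=2^{\sum_jb_j}\,|\gamma_1\cdots\gamma_r|\,\tau_0^{\,l}\,\Theta^{|\alpha|}.$$
If $q(\mathfrak w)>0$, then $\beta_{\mathfrak m_1}=0$ because $\eta^{(0)}=0$. Hence $\alpha_o\ne0$ by (4.2). By Lemma 5.1, the normalizing constant in step 4 differs negligibly from one.

Given the $z_j$ with $j\neq o$, the coins are independent with means $F_j$. Thus $E_V$ differs negligibly in norm from
$$\prod_{j\in V}g_j+\operatorname{Re}\sum_{\mathfrak w}q(\mathfrak w)\,\omega\prod_{j\in V}g_jF_j .$$
Compose this with $J$, and use Lemma 5.1 to replace the factors one at a time. Each factor has norm at most one before and after its replacement, by Lemma 5.1 and (8.2). Since $|V|\le R$ and $\sum q(\mathfrak w)\le1$, the total error is negligible.

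The first product becomes $G_{\tau_0}$. The term of $\mathfrak w$ becomes
$$q(\mathfrak w)\,\omega\,2^{-\sum_jb_j}\,\Theta^{-|\alpha|}e^{\mathrm i\eta\cdot x}(-\nabla_y)^\alpha G_{\tau_0}=T_{\mathfrak w}.$$
By Lemma 4.3, there is a negligible $\iota$ with $\|K_V-E_VJ\|\le\iota$ for all small blocks. In particular, $\|K_V\|\le1+\iota$ for these blocks, and $(1+\iota)^N\le2$.

Now compare $\bigotimes_VK_V$ with $\bigotimes_VE_VJ$ for a given $S$. If $S^*=\emptyset$, telescoping bounds the norm of the difference by $2N\iota$. Otherwise, Theorem 4.2 bounds it by $1+2\cdot2^{|S^*|}$. Averaging over $S$ and using Theorem 4.2 again shows that $\|P_{\tau_0}-EJ\|$ is negligible.

For (5.2), step 3 is reached with probability at most $Q^{-3}$. Given any word, the output has density between $0$ and $2$ with respect to $\prod g_j$, because $|F_o|\le\frac12$. In step 5 this density is one. ∎

**Proof (Lemma 5.3).** Every site stores a clock, and each stage below has a fixed duration. First each site draws its membership in $S$. Afterwards, messages are accepted only along edges with an end in $S$, so different blocks do not interact. In a small block, $R$ ticks of forwarding suffice to broadcast one message, or to compute the logical OR of one bit per site.

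*Election.* Initially every site is a candidate. In each of $R$ phases, the candidates draw fair bits and the block computes their OR. If it is $1$, the candidates that drew $0$ withdraw. At least one candidate always remains. Two given sites both remain only if their bits agree in all phases. So, outside an event of probability at most $NR2^{-R}$, every small block has exactly one leader.

*Numbering.* The leader sends a token with a counter on a depth-first traversal, which numbers the sites $1,\dots,|V|$. This takes $O(\Delta R)$ ticks. Each site stores its number, its parent link and the next link to try.

*Steps 1 and 2.* The leader makes and broadcasts the draws of $r$ and of the site numbers. By Remark 4.4, the selected site can evaluate (5.1) from its own state and input. It displays the type and frequency of its move, from which the sites in the support update $\eta_j$ and $b_j$. It updates its own $\alpha_j$ and broadcasts the new $l$ and $\omega$. If no move is announced within the allotted time, the block proceeds to step 5.

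*Steps 3 to 5.* A site draws $z_j$, and its coin if it needs one, in a single tick. This is the only tick in which it uses $x_j$. A second traversal multiplies the coins, and the product is broadcast to the root.

In large blocks and after failed elections, we complete the rules arbitrarily within the ranges of the registers. A flag prevents a second use of $x_j$, and a site that has drawn no grid point returns a default one.

Each site has a bounded number of registers. Frequencies have coordinates in $Q^{-2}\mathbb Z$ and norm at most $R^{s+1}$. All other registers hold bits, links, phases, grid points, or boundedly many integers of size $Q^{O(1)}$. So the numbers of states and ticks are $Q^{O(1)}$.

The output law of Algorithm 1 does not depend on the leader or the numbering. Hence $E'$ and $E$ can be coupled to agree unless a block is large or an election fails. By Theorem 4.2 and the bound above, this has negligible probability. ∎

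**Proof (Lemma 5.5).** Put $\mathsf v_i=(\mathbf 1_{i\in S},z_i)$. Let $\pi_0$ be the product law under which $i\in S$ with probability $p$ and, independently, $z_i$ has probability proportional to $g_i(x_i',z_i)J(z_i,x_i'')$. Then $\Pi$ is the $z$-marginal of
$$\pi_1\propto\pi_0\Psi,\qquad \Psi=\prod_V\frac{E_V(x'_V,z_V)}{\prod_{j\in V}g_j(x_j',z_j)} .$$

Changing $\mathsf v_i$ affects only the blocks that meet $\mathcal N_i$. There are at most $\Delta+1$ of these, both before and after the change. By (5.2), the change multiplies $\Psi$ by at least $1-\epsilon_0$, where $\epsilon_0=CQ^{-3}$.

The exact ratio is found by exploring each of these blocks and stopping once it is known to be large, since its factor is then one. This reads at most $CR$ variables, all within distance $R+2$ of $i$.

Give each site a rate-one Poisson process of updates on $(-\infty,0]$. Each update carries a proposal from the marginal of $\pi_0$ and an independent uniform mark in $[0,1]$. The proposal is accepted if the mark is at most the ratio of the new and old values of $\Psi$. This Metropolis chain is reversible with respect to $\pi_1$. Consider its stationary version.

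To find $\mathsf v_i$ at a given time, inspect the last update of $i$ before that time. If its mark is at most $1-\epsilon_0$, the value is the proposal. Otherwise call the update *critical*, and find recursively the at most $CR$ values just before it that determine its outcome. Answers are remembered, so no update is evaluated twice.

Condition on the update times and the proposals. Each newly inspected update is then critical with probability $\epsilon_0$, independently of the marks seen before. If the recursion meets $R$ critical updates, it does so among the first $CR^2$ updates that it inspects. The probability of this is at most
$$\binom{\lceil CR^2\rceil}{R}\epsilon_0^R\le(C/Q)^R,$$
which is negligible. In that case the site returns a default value. Otherwise the recursion ends within distance $R(R+2)$ of $i$.

All sites use the same updates. By a union bound, outside an event of negligible probability they jointly return the state of the stationary chain at time $0$. ∎

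**Proof (Theorem 3.2).** Take $Q=\lceil C_1(\rho^2+\log(N/\varepsilon))\rceil$ with $C_1$ large in terms of the data. Since $\rho\ge2$, every bound $Q^{O(1)}$ above is at most $K$ for a suitable $c_0$. This gives the stated size, number of ticks and range. The rules of site $i$ use only the objects listed in the theorem.

*Step 1: $\widehat\Sigma$ and $\widetilde\Sigma$ agree.* At the end of a step (5.3), condition on all finite variables and inputs so far. The $x_i$ are then independent, with the conditional laws used in Definition 5.4. The same holds initially. A policy sees only finite variables, so its choice does not change these laws.

By induction over the ticks of the next step, the $x_i$ not yet used remain independent with these laws, given the history of the finite variables. Those already used are never used again. Hence, under every policy, the finite variables of $\widetilde\Sigma$ have exactly the law of $\widehat\Sigma$.

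*Step 2: one period.* Start from $x\in X_\rho^N$ with any input. Let $(x',z,x'')$ be the state before the last step (5.3) of the period, the grid point drawn in that step, and the final state. By the definition of $\Pi$,
$$E(x',z)J(z,dx'')=(EJ)(x',dx'')\,\Pi(z\mid x',x'').$$
Apply Lemma 5.3 and Theorem 5.2 to each of the $Q^\lambda$ steps. The law of the triple in $\widetilde\Sigma$ then differs negligibly from
$$P_{\tau-\tau_0}(x,dx')\,P_{\tau_0}(x',dx'')\,\Pi(z\mid x',x''),$$
with states reduced modulo the period. By Lemmas 4.1(ii) and 5.5, this differs negligibly from the law of $(\xi(\tau-\tau_0),z,\xi(\tau))$ in the original network with its interface.

We can therefore couple the two closed loops from equal initial states, using equal inputs as long as their histories agree. In each period before the trace is cut, they separate with conditional probability at most $e^{-cQ^2}$.

*Step 3: the length of the trace.* Let $\mathbb P$ be the law of the original network on $[0,\tau]$, started from $x\in X_\rho^N$ with a fixed input. Let $\mathbb P'$ be its law when the drift of site $1$ is replaced by the constant vector
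$$v=\tau^{-1}\big(2\rho+\sqrt{2B\tau},0,\dots,0\big).$$
By Chebyshev's inequality, the event $A=\{\xi_1(\tau)\notin X_\rho\}$ has $\mathbb P'(A)\ge\frac12$.

Linear growth, bounded degree and Gronwall's inequality give $\max_i\sup_{t\le\tau}\mathbb E'|\xi_i(t)|^2\le C\rho^2$. By Girsanov's theorem, the relative entropy satisfies
$$\mathrm{KL}(\mathbb P'\,|\,\mathbb P)\le\frac B2\,\mathbb E'\int_0^\tau|v-f_1|^2dt\le C\rho^2 .$$
The data processing inequality gives $\mathrm{KL}(\mathbb P'\,|\,\mathbb P)\ge\mathbb P'(A)\log(1/\mathbb P(A))-\log2$. Hence $\mathbb P(A)\ge e^{-C\rho^2}$. Under any controller, the expected number of periods in the trace of $\Sigma$ is thus at most $e^{C\rho^2}$.

By Steps 2 and 3, the coupled traces differ with probability at most $e^{C\rho^2-cQ^2}\le\varepsilon$. Step 1 completes the proof. ∎

**Proof (Theorem 3.4).** In both parts we read an abstract output $\dagger$ as $0$, and all constants are absolute. We use the classical fact that centered jointly Gaussian variables with correlation $r$ have signs with correlation $\frac2\pi\arcsin r$.

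(a) Let $k=\max_i|\hat X_i|$. We may assume $k\le\rho$. Since $N=\varepsilon e^\rho$, the concrete trace is cut by time $2k$ with probability at most $2N(2k+1)e^{-\rho^2/2}\le\varepsilon$. So the laws of the arrays $(\operatorname{sign}\xi_i(t))$ and $(\hat\zeta_i(t))$, for $i\le N$ and $t=0,\dots,2k$, are within $2\varepsilon$ of each other.

Each abstract site is a Markov chain on its own. By the Cayley–Hamilton theorem, its $m$-tick transition matrix is annihilated by a real monic polynomial $\chi_i(x)=\sum_{b=0}^kv_{i,b}x^b$ of degree $k$ with roots in the closed unit disc. In particular, $\sum_b|v_{i,b}|\le2^k$. For an array $y$ with entries in $[-1,1]$, put
$$\Psi_i=\Big(\sum_{b=0}^kv_{i,b}\,y_i(k-b)\Big)\Big(\sum_{b=0}^kv_{i,b}\,y_i(k+b)\Big),\qquad|\Psi_i|\le4^k .$$
In the abstraction, the second factor has conditional mean zero given the states up to sample $k$. Hence $\mathbb E\Psi_i=0$.

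In the concrete network, the signs at lag $t$ have correlation
$$\frac2\pi\arcsin e^{-t}=\sum_{q\text{ odd}}c_qe^{-qt},\qquad c_q\ge cq^{-3/2}.$$
Therefore $\mathbb E\Psi_i=\sum_{q\text{ odd}}c_q\,\chi_i(e^{-q})^2$.

The divided difference of $\chi_i$ at the $k+1$ points $e^{-1},e^{-3},\dots,e^{-(2k+1)}$ equals one, and these points are at least $e^{-(2k+1)}$ apart. So $|\chi_i|\ge e^{-k(2k+1)}/(k+1)$ at one of them. It follows that $\mathbb E\Psi_i\ge d:=e^{-Ck^2}$.

Comparing the two means of $\Psi_1$ gives $d\le4^{k+1}\varepsilon$, so $\log(1/\varepsilon)\le Ck^2$.

Under both laws the $\Psi_i$ are independent, so their average has variance at most $16^k/N$. Apply Chebyshev's inequality to the event that the average exceeds $d/2$. This gives
$$1-\frac{8\cdot16^k}{Nd^2}\le2\varepsilon\le\frac14,$$
so $\log N\le Ck^2$. Adding the two bounds proves (a).

(b) Put $d=2m+1$. If $2d>N$, the claim follows from $N\ge\log(1/\varepsilon)$. Otherwise choose sites $i,j$ at distance $d$. After $m$ ticks their abstract states depend on disjoint sets of independent random variables, so $\hat\zeta_i(1)$ and $\hat\zeta_j(1)$ are independent.

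Let $M$ be the adjacency matrix of the ring. The vector $\xi(1)$ is centered Gaussian with covariance $\int_0^1e^{2t(M-3I)}dt$. Its diagonal entries are at most one. Its $(i,j)$ entry is at least $e^{-6}/(d+1)!$, because $M$ is nonnegative and $(M^d)_{ij}\ge1$. So the two signs have mean zero, and their product has mean at least $c/(d+1)!$.

As in (a), the law of these signs is within $2\varepsilon$ of the law of the two abstract outputs. Independence gives $|\mathbb E\hat\zeta_i(1)\hat\zeta_j(1)|\le|\mathbb E\hat\zeta_i(1)|\le4\varepsilon$. Therefore $c/(d+1)!\le8\varepsilon$, which gives the stated bound on $m$. ∎
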